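\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Strong Duality for a Multiple-Good Monopolist\\ with an Arbitrary Type Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove strong duality for the problem of selling $n$ goods to one additive buyer, for every Borel distribution of values. No density, bound on the support, or moment is assumed. The dual is a minimum-cost flow problem, and it has a solution whenever the optimal revenue is finite. If, in addition, the transformed measure $\mu$ of Daskalakis, Deckelbaum and Tzamos exists as a locally finite measure, the solution can be given by a coupling of $\mu_+$ with $\mu_-$. Earlier strong duality theorems need bounded support or a finite first moment of $|\mu|$, and under heavy tails the original dual can have the wrong value.

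We also extend the stochastic dominance characterization of optimal mechanisms from finite menus to arbitrary menus, with one new condition at infinity. This result needs an integrability hypothesis. The hypothesis holds for all mechanisms if $|\mu|$ has finite mass and first moment, and for all mechanisms that offer the grand bundle if $|\mu|$ has finite mass.
\end{abstract}

\section{Introduction}

A monopolist sells $n$ goods to an additive buyer whose vector of values has a known distribution $F$. She wants a mechanism of maximum expected revenue, and a way to certify that no other mechanism does better.

Daskalakis, Deckelbaum and Tzamos~\cite{DDT} provide such certificates when $F$ has a smooth density on a bounded box. They write revenue as the integral of the buyer's utility against a signed measure $\mu$, and prove that its maximum equals the value of a transportation problem. They deduce that a finite menu is optimal exactly when $\mu$ satisfies a stochastic dominance condition on each set of types who choose the same option. They leave open whether either theorem holds for unbounded distributions, and whether the second holds for infinite menus. Both cases occur in basic examples. Exponential and power-law values are unbounded, and two Beta-distributed goods can require a continuum of options~\cite{DDT}. We address both questions.

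\paragraph{Strong Duality.}
Our first result, Theorem~\ref{thm:dual}, is a strong duality theorem with no assumption on $F$. The dual of~\cite{DDT} has to be changed for this to be possible. Already for one good, there is a smooth distribution with optimal revenue $1$ for which that dual has value $0$ (Example~\ref{ex:tail}). The missing revenue comes from prices that tend to infinity.

Our remedy is to measure the buyer's utility relative to his value for the grand bundle. Any mechanism can be modified, at an arbitrarily small loss, so that all sufficiently high types buy the grand bundle. The relative utility is then, up to a constant, a convex function with \emph{compact support}. We test the dual constraint against these functions only, so the tails of $F$ cause no problem of convergence. In the resulting transportation problem, upward moves are charged and downward moves are free. This is the reverse of~\cite{DDT}. The two duals give the same revenue when the support is bounded. When $|\mu|$ has finite mass and first moment, they differ by exactly $\lim_{t\to\infty}t\,F(\|x\|_1>t)$ (Proposition~\ref{prop:old}).

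\paragraph{Characterization of Optimal Mechanisms.}
Suppose that $\mu$ exists and the optimal revenue is finite. We show that an optimal coupling only links types who have a best option in common (Corollary~\ref{cor:slack}). This leads to our second result, Theorem~\ref{thm:menu}, which allows menus of any cardinality. Under the integrability hypothesis~\eqref{eq:int}, a mechanism is optimal if and only if two conditions hold. First, $\mu$ disintegrates over the menu into pieces that satisfy the dominance conditions of~\cite{DDT}. Second, adding the grand bundle at price $t$ brings no revenue in the limit $t\to\infty$. The second condition is automatic when $F$ has a finite mean. In the setting of~\cite{DDT} the hypothesis is automatic too, and their characterization extends to all menus.

\paragraph{Related Work.}
Kleiner and Manelli~\cite{KM} give a short linear programming proof of the duality in~\cite{DDT}. Gozlan and Juillet~\cite{GJ} noticed its connection to the barycentric transport costs of Gozlan, Roberto, Samson and Tetali~\cite{GRST}. Backhoff-Veraguas and Pammer~\cite[Theorem 6.1]{BP} extended the transport identity to probability measures on $\R^n$ with finite first moments; see also~\cite{Pra,BPRS} for attainment and complementary slackness. These results do not cover two independent equal-revenue goods, for which $|\mu|$ has no first moment. Where they do apply, the value they compute need not be the revenue.

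Flow duals appear in Kolesnikov, Sandomirskiy, Tsyvinski and Zimin~\cite{KSTZ}. Zhong~\cite[Theorem 1]{Zhong} proves flow duality with attainment for every \emph{compactly supported} distribution, and allows non-additive values. His theorem and that of~\cite{BP} are the closest to ours. For an additive buyer, we remove the support restriction of the former and the mass and moment restrictions of the latter. On the primal side, Hart and Nisan~\cite{HN26} show that an optimal mechanism exists when $F$ has a finite mean, and may fail to exist otherwise.

Disintegrating an optimality condition over bunches of types is an idea of Rochet and Chon\'e~\cite{RC}, developed further by McCann, Rankin and Zhang~\cite[Appendix A]{MRZ}. Those papers have strictly convex production costs and bounded types.

Several of our tools are borrowed. Lemma~\ref{lem:transport} follows the separation argument of Strassen~\cite{Str} and uses an infimal convolution as in~\cite{GRST}. Removing expensive options from a menu is a standard device. Zhong also passes to smooth utilities by mollification. The relative utility itself occurs in one step of the proof of the menu theorem in~\cite{DDT}.

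\section{Revenue Maximization over Compactly Supported Functions}

\subsection{Setting up the Program}

We write $\|\cdot\|$ for the $\ell_1$ norm. The operations $\vee$, $\wedge$ and $(\cdot)_+$ act coordinatewise. Fix $a\in\R^n_{\ge0}$, let $X=a+\R^n_{\ge 0}$, and let $F$ be a Borel probability measure on $X$. One can always take $a=0$. Smaller type spaces are covered as well, since a mechanism extends to $X$ by letting the new types choose from the closure of its menu.

A \emph{mechanism} $\cM=(P,T)$ consists of Borel maps $P:X\to[0,1]^n$ and $T:X\to\R$ such that
\[
u(x):=x\cdot P(x)-T(x)\ \ge\ \max\{0,\ x\cdot P(z)-T(z)\}\qquad\text{for all }x,z\in X.
\]
Raising all payments by $u(a)$ preserves these constraints, so we always assume $u(a)=0$. Then $0\le T(x)\le\|x\|$. Put $\Rev(\cM)=\int T\,dF$ and $\OPT(F)=\sup_\cM\Rev(\cM)\in[0,\infty]$.

Extend $u$ to $\R^n$ by $u(z)=u(z\vee a)$. The extension is convex, nondecreasing and $1$-Lipschitz, and $P(x)\in\partial u(x)\subseteq[0,1]^n$. Conversely, every such function with $u(a)=0$ is the utility of a mechanism, with $P$ any Borel selection of $\partial u$~\cite{Rochet}. The \emph{seller-favorable} selection gives the largest payments, $T(x)=u'(x;x)-u(x)$, where $u'(x;h)$ is the one-sided derivative in direction $h$~\cite{HR}. Accordingly, define
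\[
\Lambda(\phi)=\phi(a)+\int_X\big(\phi'(x;x)-\phi(x)\big)\,dF(x).
\]
If $w(x)=u(x)-\|x\|+c$ on $X$ for a constant $c$, the seller-favorable mechanism with utility $u$ earns $\|a\|+\Lambda(w)$.

Let $\cW$ be the cone of convex Lipschitz functions on $X$ with compact support, and let $\cW_1$ consist of its $1$-Lipschitz members. A convex function that eventually vanishes along a ray is nonincreasing on that ray. Hence members of $\cW$ are nonincreasing and nonnegative. We call $w$ \emph{smooth} if it is the restriction of a $C^1$ function on $\R^n$.

\begin{lemma}\label{lem:approx}
Let $\cM$ be a mechanism, $\eps\in(0,1)$ and $K\ge\|a\|$. There is $w_{\eps,K}\in\cW_1$ with
\[
w_{\eps,K}(x)\ge K-\|x\|\qquad\text{and}\qquad \|a\|+\Lambda(w_{\eps,K})\ge(1-\eps)\int_{\{T\le K\}}T\,dF .
\]
Moreover, $w_{\eps,K}(x)-K\to u(x)-\|x\|$ for each $x\in X$ as $\eps\to0$ and $K\to\infty$.
\end{lemma}

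\begin{proof}
We delete the options that cost more than $K$, scale the others by $1-\eps$, and add the grand bundle at price $K$. That is, for $x\in X$ let
\[
u_K(x)=\sup_{z:\,T(z)\le K}\{x\cdot P(z)-T(z)\},\qquad \hat u(x)=\max\{(1-\eps)u_K(x),\ \|x\|-K\},
\]
and set $w_{\eps,K}(x)=\hat u(x)-\|x\|+K$. Since $T(a)\le K$, we have $0\le u_K\le u\le\|\cdot\|$. Thus $\hat u$ is a utility function with $\hat u(a)=0$, and $w_{\eps,K}\ge K-\|\cdot\|$. Also $w_{\eps,K}(x)=0$ for $\|x\|\ge K/\eps$, so $w_{\eps,K}\in\cW_1$.

If $T(x)\le K$, then $u_K(x)=u(x)$. A best option for $x$ is then either his scaled old option or the bundle, so his seller-favorable payment is at least $(1-\eps)T(x)$. All other payments are nonnegative. Finally, $\hat u(x)=(1-\eps)u(x)$ once $K\ge\|x\|$.
\end{proof}

\begin{theorem}[The Monopolist's Program]\label{thm:primal}
For every $F$ we have $\OPT(F)=\|a\|+\sup_{w\in\cW_1}\Lambda(w)$. The supremum is unchanged if $w$ is required to be smooth.
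\end{theorem}

\begin{proof}
If $w\in\cW_1$, then $w(x)+\|x\|-w(a)-\|a\|$ is a utility function. This proves ``$\ge$'', and Lemma~\ref{lem:approx} proves ``$\le$''.

To smooth $w\in\cW_1$, extend it to a Lipschitz function on $\R^n$. Let $Z$ be a random vector with a smooth density supported in $\{z\ge0:\|z\|\le1\}$, and put
\[
w_\delta(x)=(1+\delta)^{-1}\,\E\,w\big((1+\delta)x+\delta^2Z\big).
\]
Then $w_\delta$ is a smooth member of $\cW_1$, with $0\le w_\delta\le w$ on $X$ and $w_\delta(a)\to w(a)$ as $\delta\to0$. For $x\in X$, convexity and the Lipschitz bound give
\[
x\cdot\nabla w_\delta(x)\ \ge\ \E\,\frac{w((1+\delta)x+\delta^2Z)-w(x+\delta^2Z)}{\delta}\ \ge\ w'(x;x)-2\delta .
\]
Hence $\liminf_{\delta\to0}\Lambda(w_\delta)\ge\Lambda(w)$.
\end{proof}

\subsection{The Transformed Measure}

A \emph{signed Radon measure} is a formal difference $\mu=\mu_+-\mu_-$ of two mutually singular, locally finite measures. Both may have infinite mass. We write $|\mu|=\mu_++\mu_-$.

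\begin{definition}
A signed Radon measure $\mu$ on $X$ is the \emph{transformed measure} of $F$ if $\int\phi\,d\mu=\Lambda(\phi)$ for all $\phi\in C^1_c(\R^n)$.
\end{definition}

Say that $F$ is a \emph{Lipschitz box distribution} if it has a locally Lipschitz density $f$ on a closed box $B$ with lower corner $a$. The box may be unbounded. In this case the divergence theorem gives the measure of~\cite{DDT}:
\begin{equation}\label{eq:mu}
\mu=\delta_a-\big(x\cdot\nabla f+(n+1)f\big)\,dx|_B+(x\cdot\hat n)f\,d\sigma|_{\partial B},
\end{equation}
where $\hat n$ is the outer normal and $\sigma$ is surface measure. Some discontinuous densities also have a transformed measure (Example~\ref{ex:split}). In general, $F$ need not have one.

The next lemma is proved in Appendix~\ref{app:parts}.

\begin{lemma}\label{lem:parts}
Suppose that $F$ has a transformed measure $\mu$. Then mechanisms with the same utility function earn the same revenue, and $\Lambda(w)=\int w\,d\mu$ for all $w\in\cW$. If $|\mu|(X)<\infty$, this identity holds for all bounded convex Lipschitz $w$ on $X$. In particular, $\mu(X)=0$ in that case.
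\end{lemma}

Revenue is not always $\int u\,d\mu$, even when this integral converges. To find the correction, define the \emph{shortfall} of a mechanism by $D(x)=\|x\|-u(x)\ge0$, and consider the hypothesis
\begin{equation}\label{eq:int}
\int_X(1+D)\,d|\mu|<\infty .
\end{equation}
It holds for every mechanism if $\int(1+\|x\|)\,d|\mu|<\infty$. If $|\mu|(X)<\infty$, it holds for every mechanism that offers the grand bundle, because $D$ is then at most the bundle's price.

\begin{lemma}\label{lem:rev}
Under~\eqref{eq:int}, the limit $L(\cM)=\lim_{t\to\infty}t\,F(D>t)$ exists, and
\[
\Rev(\cM)+L(\cM)=\|a\|-\int D\,d\mu\ \le\ \OPT(F).
\]
\end{lemma}

\begin{proof}
Add the grand bundle at a price $t\ge\|a\|$, and let the types with $D>t$ switch to it. The new utility is $\|x\|-\min\{D(x),t\}$. By Lemma~\ref{lem:parts}, the new revenue is
\[
\int_{\{D\le t\}}T\,dF+t\,F(D>t)=\|a\|-\int\min\{D,t\}\,d\mu .
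\]
This is at most $\OPT(F)$. Let $t\to\infty$, using monotone convergence for the integral on the left and dominated convergence on the right.
\end{proof}

\subsection{Example}

Take $n\ge2$ independent equal-revenue goods, so that $a=(1,\dots,1)$ and $f(x)=\prod_ix_i^{-2}$. Let $F^{(i)}$ be the law of the type after its $i$-th coordinate is set to $1$. Then~\eqref{eq:mu} reads
\[
\mu=\delta_a+(n-1)F-\textstyle\sum_iF^{(i)} .
\]
Neither $\mu_+$ nor $\mu_-$ has a first moment. For a posted bundle price, $\int u\,d\mu$ has the form $\infty-\infty$, so the program of~\cite{DDT} is undefined. Theorem~\ref{thm:primal} applies, and~\eqref{eq:int} holds for every menu that contains the grand bundle.

\section{The Strong Duality Theorem}

\subsection{Flows, Transports and Couplings}

We use three kinds of dual solution. The first two make sense for every $F$.
\begin{itemize}
\item A \emph{feasible flow} is a vector $J=(J_1,\dots,J_n)$ of finite nonnegative measures on $X$ with $-\sum_i\int\partial_iw\,dJ_i\ge\Lambda(w)$ for all smooth $w\in\cW$. Its cost is $\sum_iJ_i(X)$.
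\item A \emph{feasible transport} is a nonnegative measure $\gamma$ on $X\times X$ whose cost $\int\|x-y\|\,d\gamma$ is finite, with $\int(w(x)-w(y))\,d\gamma\ge\Lambda(w)$ for all $w\in\cW$.
\item If $F$ has a transformed measure $\mu$, a \emph{coupling} is a nonnegative measure $\pi$ on $X\times X$ with marginals $\pi_1=\mu_+$ and $\pi_2=\mu_-$.
\end{itemize}
Any $\pi$ with first marginal $\mu_+$ disintegrates as $\mu_+(dx)\,\pi_x(dy)$, where the $\pi_x$ are probability measures. Its barycenter map and its cost are
\[
m(x)=\int y\,d\pi_x(y)\in[0,\infty]^n,\qquad C(\pi)=\int\|(m(x)-x)_+\|\,d\mu_+(x).
\]
An infimum over the empty set is $+\infty$.

\subsection{Duality for Every Distribution}

\begin{theorem}[Strong Duality]\label{thm:dual}
Let $F$ be any Borel probability measure on $X$.
\begin{enumerate}
\item[(a)] With $J$ and $\gamma$ ranging over feasible flows and feasible transports,
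\[
\OPT(F)-\|a\|=\inf_J\sum_iJ_i(X)=\inf_\gamma\int\|x-y\|\,d\gamma .
\]
If $\OPT(F)<\infty$, the infimum over flows is attained.
\item[(b)] If $F$ has a transformed measure, then, with $\pi$ ranging over couplings,
\[
\OPT(F)-\|a\|=\inf_\pi C(\pi).
\]
If also $\OPT(F)<\infty$, this infimum is attained. For an optimal $\pi$, the image of $\mu_+$ under $x\mapsto(x,\,x\vee m(x))$ is an optimal transport in (a).
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation of the dual.} In (b), a unit of positive mass at $x$ first moves to $m(x)$. It then spreads over the negative mass with its mean preserved. Only the upward components of the first move are charged. The constant $\|a\|$ is the revenue from selling everything to everyone, so the dual value is the seller's gain from screening.

\medskip
We prove the theorem in Appendix~\ref{app:dual}, and give the easy inequality here. For a Lipschitz function $w$ and a point $x$ with $m(x)$ finite, define the \emph{slack}
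\[
s_w(x)=\|(m(x)-x)_+\|+\int\big(w(y)-w(x)\big)\,d\pi_x(y).
\]

\begin{lemma}[Weak Duality]\label{lem:weak}
Every feasible flow, feasible transport and coupling costs at least $\OPT(F)-\|a\|$. If $\pi_1=\mu_+$, $\pi_2\le\mu_-$, $C(\pi)<\infty$ and $w\in\cW_1$, then $s_w\ge0$ and
\begin{equation}\label{eq:gap}
C(\pi)-\Lambda(w)=\int s_w\,d\mu_++\int w\,d(\mu_--\pi_2).
\end{equation}
\end{lemma}

\begin{proof}
For flows and transports, use Theorem~\ref{thm:primal} with the bounds $-\partial_iw\le1$ and $w(x)-w(y)\le\|x-y\|$. Next, Jensen's inequality and monotonicity give
\begin{equation}\label{eq:jensen}
\int w\,d\pi_x\ \ge\ w(m(x))\ \ge\ w(x\vee m(x))\ \ge\ w(x)-\|(m(x)-x)_+\|,
\end{equation}
so $s_w\ge0$. Identity~\eqref{eq:gap} is a rearrangement of $\Lambda(w)=\int w\,d\mu$. All its terms are finite because $w$ has compact support. With Theorem~\ref{thm:primal}, it gives the bound for couplings.
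\end{proof}

For a mechanism with utility $u$ and for $p\in[0,1]^n$, define the \emph{cell} $X_p=\{x\in X:p\in\partial u(x)\}$. It is closed and convex, and $u$ is affine on it with slope $p$. It contains the \emph{bunch} $R_p=\{x:P(x)=p\}$.

\begin{corollary}[Complementary Slackness]\label{cor:slack}
Suppose that $F$ has a transformed measure and $\OPT(F)<\infty$. A mechanism $\cM$ is optimal if and only if $\Rev(\cM)=\|a\|+C(\pi)$ for some coupling $\pi$. In that case, for $\mu_+$-almost every $x$ and every $p\in\partial u(x)$:
\begin{enumerate}
\item[(i)] $\pi_x(X_p)=1$;
\item[(ii)] $m_i(x)\ge x_i$ if $p_i<1$, and $m_i(x)\le x_i$ if $p_i>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence is Theorem~\ref{thm:dual}(b). Let $\cM$ and $\pi$ be optimal, and take $w_k=w_{1/k,k}$ from Lemma~\ref{lem:approx} for large $k$. By~\eqref{eq:gap}, $\int s_{w_k}\,d\mu_+\to0$. Since $|w_k(y)-w_k(x)|\le\|y-x\|$, dominated convergence gives $s_{w_k}(x)\to s_{-D}(x)$ whenever $m(x)$ is finite. By Fatou's lemma, $s_{-D}=0$ holds $\mu_+$-almost everywhere. For any $p\in\partial u(x)$, writing $m=m(x)$,
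\[
s_{-D}(x)=\int\big[u(y)-u(x)-p\cdot(y-x)\big]d\pi_x(y)+\sum_i\big[p_i(m_i-x_i)_++(1-p_i)(x_i-m_i)_+\big].
\]
All brackets are nonnegative. The first vanishes only if $y\in X_p$, and the others vanish only if (ii) holds.
\end{proof}

\section{Comparison with the Original Dual}

The primal and dual programs of~\cite{DDT} are
\begin{equation}\label{eq:old}
\sup_u\int u\,d\mu\qquad\text{and}\qquad
\inf\Big\{\int\|x-y\|\,d\gamma:\ \int(u(x)-u(y))\,d\gamma\ge\int u\,d\mu\ \text{ for all }u\Big\},
\end{equation}
where $u$ ranges over utility functions and $\gamma\ge0$. They can miss the optimal revenue.

\begin{example}\label{ex:tail}
Let $n=1$, $a=0$ and $F(x>t)=1/(1+t)$, as in~\cite{HN26}. Price $t$ earns $t/(1+t)$, and $\OPT(F)=1$. Here $\mu=\delta_0-2(1+x)^{-3}dx$. Thus $\int u\,d\mu\le0$ for all $u$, and both programs in~\eqref{eq:old} have value $0$.

It does not help to replace $\int u\,d\mu$ by the true revenue in the dual constraint. For $u=(x-t)_+$ and any $\gamma$ of finite cost, the left side of the constraint tends to $0$ as $t\to\infty$, while the revenue tends to $1$. That dual has value $+\infty$.

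In Theorem~\ref{thm:dual}(b) there is a single coupling. Its cost is $m(0)=\int_0^\infty2x(1+x)^{-3}dx=1$.
\end{example}

The next proposition measures the discrepancy. The equality of the two programs in it is known~\cite{BP}; our point is their relation to revenue.

\begin{proposition}\label{prop:old}
Suppose that $F$ has a transformed measure with $\int(1+\|x\|)\,d|\mu|<\infty$. Then $\ell=\lim_{t\to\infty}t\,F(\|x\|>t)$ exists, and both programs in~\eqref{eq:old} attain the value $\OPT(F)-\ell$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:rev}, applied to the mechanism that sells nothing, gives $\ell=\|a\|-\int\|x\|\,d\mu$. Applied to any $\cM$, it then gives $\Rev(\cM)\le\ell+\int u\,d\mu\le\OPT(F)$. So the supremum is $\OPT(F)-\ell$. It is finite, and it is attained by the Arzel\`a--Ascoli theorem and dominated convergence.

The infimum is at least the supremum, since utilities are $1$-Lipschitz. Let $\pi$ be an optimal coupling, and let $\gamma$ be the image of $\mu_+$ under $x\mapsto(x,\,x\wedge m(x))$. This $\gamma$ is feasible in~\eqref{eq:old}, because $u(x\wedge m(x))\le\int u\,d\pi_x$. Its cost is
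\[
\int\|(x-m(x))_+\|\,d\mu_+=C(\pi)+\int\|x\|\,d\mu=\OPT(F)-\ell.\qedhere
\]
\end{proof}

For bounded support $\ell=0$, and we recover Theorem~2 of~\cite{DDT}.

\section{Characterizing Optimal Mechanisms with Arbitrary Menus}

When the menu is infinite, a bunch can have measure zero. We therefore replace restrictions of $\mu$ by conditional measures. The order we use is that of~\cite{DDT}, stated with nonnegative test functions so that no moments are needed.

\begin{definition}
For probability measures $\alpha,\beta$ on $X$ and $p\in[0,1]^n$, write $\alpha\preceq_p\beta$ if $\int g\,d\alpha\le\int g\,d\beta$ for every nonnegative convex Lipschitz $g$ on $X$ that is nondecreasing in each coordinate with $p_i=0$ and nonincreasing in each coordinate with $p_i=1$.
\end{definition}

Suppose that $|\mu|(X)<\infty$. Let $\lambda$ be the image of $\mu_+$ under $P$. Disintegrate $\mu_+=\int\mu_+^p\,d\lambda(p)$, where $\mu_+^p$ is a probability measure concentrated on $R_p$ for $\lambda$-almost every $p$.

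\begin{definition}[Menu Conditions]
$\cM$ satisfies the \emph{menu conditions} if there is a Borel family of probability measures $\nu^p$ with $\int\nu^p\,d\lambda(p)=\mu_-$ such that
\[
\nu^p(X_p)=1\quad\text{and}\quad\mu_+^p\preceq_p\nu^p\qquad\text{for $\lambda$-almost every }p.
\]
It satisfies them \emph{without splitting} if, in addition, $\nu^p(R_p)=1$ for $\lambda$-almost every $p$.
\end{definition}

The general conditions allow negative mass at an indifferent type to be shared among his best options. The conditions without splitting involve no choice. They say that $\mu_-$ also has image $\lambda$ under $P$, and that its conditional measures satisfy $\mu_+^p\preceq_p\mu_-^p$.

Since $\mu$ can charge $\partial X$, we need a convention for allocations there. Say that $\cM$ is in \emph{maximal form} if $P(x)$ is a coordinatewise maximal element of $\partial u(x)$ for every $x\in\partial X$. Any mechanism can be put in this form without changing $u$, by selecting a maximizer of $\|p\|$ over $\partial u(x)$ for $x\in\partial X$.

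\begin{theorem}[Optimal Menus of Any Size]\label{thm:menu}
Let $F$ have a transformed measure $\mu$, and let $\cM$ be a mechanism satisfying~\eqref{eq:int}.
\begin{enumerate}
\item[(a)] $\cM$ is optimal if and only if it satisfies the menu conditions and $L(\cM)=0$.
\item[(b)] If $F$ is a Lipschitz box distribution and $\cM$ is in maximal form, the same equivalence holds for the menu conditions without splitting.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:menu}.

\medskip
\noindent\textbf{Interpretation of the conditions.} The menu conditions say that no other mechanism gains on the piece of $\mu$ assigned to one option. The condition $L(\cM)=0$ says that a very expensive grand bundle gains nothing either. It holds whenever $t\,F(\|x\|>t)\to0$, and so whenever $F$ has a finite mean. It cannot be dropped in general: in Example~\ref{ex:tail}, selling nothing satisfies the menu conditions.

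\medskip
For a Lipschitz density on a bounded box, both~\eqref{eq:int} and $L(\cM)=0$ are automatic. Part (b) then removes the finite-menu hypothesis from Theorem~3 of~\cite{DDT}. For less regular densities, splitting can be unavoidable.

\begin{example}\label{ex:split}
Let $n=1$ and $a=0$, with density $1/4$ on $[0,1]$ and $3/2$ on $(1,3/2]$. Then
\[
\mu=\delta_0-\tfrac12\,dx|_{(0,1)}-\tfrac54\delta_1-3\,dx|_{(1,3/2)}+\tfrac94\delta_{3/2}.
\]
Consider the price $1$. We have $\mu([0,1))=1/2$ and $\mu((1,3/2])=3/4$, so no way of breaking the tie at $1$ gives every bunch zero mass. Now share the negative atom, giving mass $1/2$ to $X_0$ and $3/4$ to $X_1$. The positive mass is leftmost in the first piece and rightmost in the second. The menu conditions therefore hold, and the price is optimal.
\end{example}

\subsection{Applications}

We give two consequences of the necessary conditions that were not available from the finite-menu theorem.

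\begin{example}
Let $n=2$, and let $F$ have a Lipschitz density on $[0,b_1]\times[0,b_2]$. Suppose that $u(x)=(x_2-s(x_1))_+$ for $0<x_1<c$, where $s$ is $C^1$ and strictly concave, with $0<s<b_2$ and $-1<s'<0$. The Beta example of~\cite{DDT} has this form. The buyers in this strip form vertical bunches, with allocation $(-s'(x_1),1)$. Let $\mu^{x_1}$ be the slice of~\eqref{eq:mu} on $\{x_1\}\times[s(x_1),b_2]$. Convex nonincreasing functions of $x_2$ are generated by the constants and the functions $(\tau-x_2)_+$. So the menu conditions on these bunches say that, for almost every $x_1$,
\[
\int d\mu^{x_1}=0\qquad\text{and}\qquad\int(\tau-x_2)_+\,d\mu^{x_1}\le0\quad\text{for all }\tau .
\]
In~\cite{DDT} the first equation is used to find a candidate for $s$, and first-order dominance on the slices is used as part of a sufficient condition. Theorem~\ref{thm:menu} shows that the equation is necessary, and that second-order dominance is the exact requirement on the slices.
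\end{example}

\begin{corollary}\label{cor:bunch}
Let $F$ be a Lipschitz box distribution with $\OPT(F)<\infty$, and let $\cM$ be optimal. Then almost every $x\in B$ with $x\cdot\nabla f(x)+(n+1)f(x)\ne0$ lies on a nondegenerate segment on which $u$ is affine.
\end{corollary}

\begin{proof}
Let $\pi$ be an optimal coupling. Its marginals are mutually singular, so $x\ne y$ for $\pi$-almost every $(x,y)$. By Corollary~\ref{cor:slack}, almost every such pair lies in a common cell, so $u$ is affine on $[x,y]$. The endpoints of such segments thus have full $|\mu|$-measure. Now use~\eqref{eq:mu}.
\end{proof}

\section{Conclusions}

The multiple-good monopoly problem has a strong dual for every distribution of an additive buyer's values, and an optimal flow exists whenever revenue is finite. When the transformed measure exists and~\eqref{eq:int} holds, optimality reduces to a dominance condition for almost every option and one condition at infinity.

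Two restrictions remain. We prove attainment by a transport, as opposed to a flow, only when the transformed measure exists. If~\eqref{eq:int} fails and revenue is finite, Corollary~\ref{cor:slack} still characterizes optimality, but it does so through the cost of a coupling. We do not have a pure dominance characterization in that case.

\appendix

\section{Integration by Parts: Proof of Lemma~\ref{lem:parts}}\label{app:parts}

Write $\phi_s(x)=\phi(e^sx)$. For $\phi\in C_c^1(\R^n)$ we have $\frac{d}{ds}\phi_s=x\cdot\nabla\phi_s$, so the definition of $\mu$ gives
\[
\int\phi_t\,dF-\int\phi\,dF=\int_0^t\Big(\int\phi_s\,d(\mu+F-\delta_a)\Big)ds\qquad(t\in\R).
\]
This extends to all $\phi\in C_c(\R^n)$, by uniform approximation with supports in a fixed compact set. The integrand on the right is continuous in $s$. Suppose also that $\phi$ is Lipschitz and has one-sided directional derivatives. Differentiating from both sides at $t=0$, with dominated convergence on the left, gives
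\begin{equation}\label{eq:two}
\int\phi'(x;x)\,dF=-\int\phi'(x;-x)\,dF=\int\phi\,d(\mu+F-\delta_a).
\end{equation}

Choose $\chi\in C_c^1(\R^n)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_r(x)=\chi(x/r)$. For a utility function $u$, take $\phi=\chi_ru$ in~\eqref{eq:two}. We get $\int\chi_r\,[u'(x;x)+u'(x;-x)]\,dF=0$ for all $r$. The bracket is the length of the interval $\{p\cdot x:p\in\partial u(x)\}$. Hence $u$ determines the payment $F$-almost everywhere.

Now let $w$ be bounded, convex and Lipschitz on $X$. Extend it to a convex Lipschitz function on $\R^n$. Taking $\phi=\chi_rw$ in~\eqref{eq:two} gives
\[
\int\chi_rw\,d\mu=\chi_r(a)w(a)+\int\Big[\chi_r\,\big(w'(x;x)-w(x)\big)+w(x)\,x\cdot\nabla\chi_r(x)\Big]dF .
\]
The function $w'(x;x)$ is bounded on $X$, since $w(x)-w(0)\le w'(x;x)\le w(2x)-w(x)$. The functions $x\cdot\nabla\chi_r$ are uniformly bounded and tend to $0$ pointwise as $r\to\infty$. So the right side tends to $\Lambda(w)$. The left side tends to $\int w\,d\mu$ if $w\in\cW$ or if $|\mu|(X)<\infty$. Finally, $\Lambda(1)=0$. \qed

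\section{Strong Duality: Proof of Theorem~\ref{thm:dual}}\label{app:dual}

If $\OPT(F)=\infty$, the theorem follows from Lemma~\ref{lem:weak}. Assume from now on that $V=\OPT(F)-\|a\|$ is finite.

\subsection{A Transport Lemma for Locally Finite Measures}

\begin{lemma}\label{lem:transport}
Let $\mu$ be a signed Radon measure on $X$ with $\int w\,d\mu\le V$ for all $w\in\cW_1$. Then some $\pi\ge0$ has $\pi_1=\mu_+$, $\pi_2\le\mu_-$ and $C(\pi)\le V$.
\end{lemma}

\begin{proof}
Let $\cK$ be the set of pairs $(\nu,c)$, with $\nu$ a nonnegative Radon measure on $X$ and $c\in\R$, such that some $\pi\ge0$ has $\pi_1=\mu_+$, $\pi_2\le\nu$ and $C(\pi)\le c$. It contains $(\mu_+,0)$. We must show that it contains $(\mu_-,V)$.

\smallskip\noindent\emph{Step 1: $\cK$ is convex and closed.} We use the vague topology, given by integration against $C_c$. If $\pi_1=\mu_+$, then
\begin{equation}\label{eq:sup}
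C(\pi)=\sup_{q\in C_c(X;[0,1]^n)}\Big\{\int q(x)\cdot y\,d\pi(x,y)-\int q(x)\cdot x\,d\mu_+(x)\Big\}.
\end{equation}
Indeed, the expression in braces is $\int q\cdot(m-x)\,d\mu_+\le C(\pi)$. For the reverse bound, let $q_i$ decrease to the indicator of a compact subset of $\{m_i>x_i\}$. Then use inner regularity and the local boundedness of $(x_i-m_i)_+$. Since $q(x)\cdot y$ is continuous and nonnegative, \eqref{eq:sup} shows that $C$ is convex and vaguely lower semicontinuous on $\{\pi_1=\mu_+\}$. In particular, $\cK$ is convex.

The nonnegative Radon measures form a closed metrizable set, so it suffices to check closedness along sequences. Let $(\nu_k,c_k)\to(\nu,c)$, with witnesses $\pi^k$. For each compact $E\subset X$,
\[
\pi^k(E\times X)=\mu_+(E),\qquad\int_{E\times X}\|y\|\,d\pi^k\le c_k+\int_E\|x\|\,d\mu_+ .
\]
By the first relation, a subsequence converges vaguely to some $\pi$. By the second, $\pi^k(E\times\{\|y\|>r\})\to0$ as $r\to\infty$, uniformly in $k$. Hence $\pi_1=\mu_+$, and then $C(\pi)\le c$. For $0\le\phi\in C_c(X)$ we have $\int\phi(y)\,d\pi\le\liminf_k\int\phi(y)\,d\pi^k\le\int\phi\,d\nu$. So $\pi_2\le\nu$, and $(\nu,c)\in\cK$.

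\smallskip\noindent\emph{Step 2: separation.} Suppose that $(\mu_-,V)\notin\cK$. By the Hahn--Banach theorem, there are $\phi\in C_c(X)$ and $\kappa\in\R$ with
\begin{equation}\label{eq:sep}
\int\phi\,d\mu_-+\kappa V<\inf_{(\nu,c)\in\cK}\Big\{\int\phi\,d\nu+\kappa c\Big\}.
\end{equation}
The set $\cK$ is stable under increasing $\nu$ or $c$, so $\phi\ge0$ and $\kappa\ge0$. Since $c\ge0$ on $\cK$, the inequality survives a small increase of $\kappa$. After rescaling, we may assume $\kappa=1$.

\smallskip\noindent\emph{Step 3: a test function.} For $x\in X$ define
\[
w(x)=\inf_\rho\Big\{\int\phi\,d\rho+\|(\bar\rho-x)_+\|\Big\},
\]
where $\rho$ ranges over finitely supported probability measures on $X$ and $\bar\rho$ is the mean of $\rho$. The expression in braces is jointly convex in $(x,\rho)$ and $1$-Lipschitz in $x$. So $w$ is convex and $1$-Lipschitz. Taking $\rho=\delta_x$ shows that $0\le w\le\phi$. Therefore $w\in\cW_1$.

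Fix $\eta>0$. Partition the support $S$ of $\phi$ into finitely many Borel sets of diameter at most $\eta$. On each of them, let $\pi_x$ be one fixed measure $\rho$ that is $\eta$-optimal at some point of the set. Outside $S$, let $\pi_x=\delta_x$. Then $\int\phi\,d\pi_x+\|(m(x)-x)_+\|$ is at most $w(x)+3\eta$ on $S$, and is zero elsewhere. The measure $\pi=\mu_+(dx)\pi_x(dy)$ has finite cost and a locally finite second marginal, so $(\pi_2,C(\pi))\in\cK$. Letting $\eta\to0$, we see that the right side of~\eqref{eq:sep} is at most
\[
\int w\,d\mu_+\ \le\ V+\int w\,d\mu_-\ \le\ V+\int\phi\,d\mu_- .
\]
This contradicts~\eqref{eq:sep}.
\end{proof}

\subsection{Proof of Part (b)}

By Theorem~\ref{thm:primal} and Lemma~\ref{lem:parts}, Lemma~\ref{lem:transport} applies. Let $\pi$ be the measure it provides. Apply Lemma~\ref{lem:approx} to a sequence of mechanisms whose revenues tend to $\OPT(F)$. This gives $w_k\in\cW_1$ and $K_k\to\infty$ with $\Lambda(w_k)\to V$ and $w_k(x)\ge(K_k-\|x\|)_+$. By~\eqref{eq:gap},
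\[
0\le\int(K_k-\|x\|)_+\,d(\mu_--\pi_2)\ \le\ C(\pi)-\Lambda(w_k)\ \le\ V-\Lambda(w_k)\longrightarrow0 .
\]
Thus $\pi_2=\mu_-$ and $C(\pi)=V$. So $\pi$ is a coupling, and it is optimal by Lemma~\ref{lem:weak}.

For any optimal coupling, let $\gamma$ be the image of $\mu_+$ under $x\mapsto(x,\,x\vee m(x))$. Its cost is $V$. For $w\in\cW$, the first two inequalities in~\eqref{eq:jensen} give $\int(w(x)-w(y))\,d\gamma\ge\int w\,d\mu=\Lambda(w)$. Hence $\gamma$ is feasible and optimal. \qed

\subsection{Proof of Part (a)}

We first replace $F$ by a distribution that has a transformed measure. Fix $\eps>0$. Let $Y$ have law $F$, and let $\xi$ be independent of $Y$ with density $(1+\eps)/(\eps s^2)$ on $[1,1+\eps]$. Let $F_\eps$ be the law of $\xi Y$, which lies in $X$. For $\phi\in C_c^1(\R^n)$,
\[
\frac{d}{ds}\,\frac{\phi(sx)}{s}=\frac{sx\cdot\nabla\phi(sx)-\phi(sx)}{s^2}.
\]
Integrating in $s$ and $x$ shows that $F_\eps$ has the transformed measure $\mu_\eps$ given by
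\[
\int\phi\,d\mu_\eps=\phi(a)+\int\Big[\frac{\phi((1+\eps)x)-\phi(x)}{\eps}-\phi(x)\Big]dF(x).
\]
By convexity, $\int w\,d\mu_\eps\ge\Lambda(w)$ for all $w\in\cW$, where $\Lambda$ still refers to $F$.

If $(P,T)$ is a mechanism and $s\ge1$, then $x\mapsto(P(sx),T(sx)/s)$ is incentive compatible and individually rational on $X$. So $\E\,T(sY)\le s\,\OPT(F)$. Averaging over $\xi$ gives $\OPT(F_\eps)\le(1+\eps)\OPT(F)$.

Apply part (b) to $F_\eps$. We obtain a transport $\gamma_\eps$, concentrated on $\{y\ge x\}$, of cost at most $V+\eps\,\OPT(F)$, with
\[
\int(w(x)-w(y))\,d\gamma_\eps\ \ge\ \int w\,d\mu_\eps\ \ge\ \Lambda(w)\qquad(w\in\cW).
\]
Thus $\gamma_\eps$ is feasible for $F$. By Lemma~\ref{lem:weak}, the infimum over transports is $V$.

Finally, define nonnegative measures $J_i^\eps$ on $X$ by
\[
\int\psi\,dJ_i^\eps=\int\!\!\int_0^1\psi\big(x+s(y-x)\big)\,(y_i-x_i)\,ds\,d\gamma_\eps(x,y).
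\]
The flow $J^\eps$ has the same cost as $\gamma_\eps$, and it is feasible by the fundamental theorem of calculus. Along some sequence $\eps\to0$ it converges vaguely to a flow $J$ of cost at most $V$. For smooth $w\in\cW$, each $\partial_iw$ is continuous with compact support in $X$. The constraints therefore pass to the limit, and $J$ is feasible. By Lemma~\ref{lem:weak}, its cost is exactly $V$ and it is optimal. \qed

\section{The Menu Conditions: Proof of Theorem~\ref{thm:menu}}\label{app:menu}

\subsection{Sufficiency}

Assume the menu conditions and $L(\cM)=0$. Let $w\in\cW_1$ and $g=w+D$. The function $g$ is nonnegative, and it is $|\mu|$-integrable by~\eqref{eq:int}. If $X_p\ne\emptyset$, let $p\cdot x-t_p$ be the affine function that supports $u$ on $X_p$, and put
\[
g_p(x)=w(x)+\|x\|-p\cdot x+t_p\qquad(x\in X).
\]
Then $g_p\ge g\ge0$, and $g_p=g$ on $X_p$. The function $g_p$ is convex and Lipschitz. The slopes of $w$ in each coordinate lie in $[-1,0]$, so $g_p$ is nondecreasing in coordinate $i$ if $p_i=0$ and nonincreasing if $p_i=1$. Both $\mu_+^p$ and $\nu^p$ are concentrated on $X_p$. Hence $\int g\,d\mu_+^p\le\int g\,d\nu^p$ for $\lambda$-almost every $p$.

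Integrating over $p$ gives $\int g\,d\mu\le0$. By Lemmas~\ref{lem:parts} and~\ref{lem:rev},
\[
\|a\|+\Lambda(w)\le\|a\|-\int D\,d\mu=\Rev(\cM).
\]
By Theorem~\ref{thm:primal}, $\cM$ is optimal. This proves sufficiency in both parts.

\subsection{Necessity}

Let $\cM$ be optimal. Lemma~\ref{lem:rev} shows that $\OPT(F)=\Rev(\cM)$ is finite and that $L(\cM)=0$. Take an optimal coupling $\pi$, and define
\[
\nu^p=\int\pi_x\,d\mu_+^p(x).
\]
Then $\int\nu^p\,d\lambda=\mu_-$. For $\lambda$-almost every $p$, the conclusions of Corollary~\ref{cor:slack} hold at $\mu_+^p$-almost every $x$, with subgradient $p=P(x)$. By (i), $\nu^p(X_p)=1$. Let $g$ be a test function for $\preceq_p$. Jensen's inequality and (ii) give $\int g\,d\pi_x\ge g(m(x))\ge g(x)$. Integrating against $\mu_+^p$ yields $\mu_+^p\preceq_p\nu^p$. This proves (a).

\subsection{No Splitting for Lipschitz Box Distributions}

To prove (b), it remains to show that $P(x)=P(y)$ for $\pi$-almost every $(x,y)$, since then $\nu^p(R_p)=1$. By Corollary~\ref{cor:slack}, we may assume $P(x)\in\partial u(y)$.

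Let $H_i=\{z\in X:z_i=a_i\}$. In~\eqref{eq:mu}, the lower facets of $B$ carry nonpositive surface mass and the upper facets carry nonnegative surface mass. Therefore $\mu_+(\partial X\setminus\{a\})=0$, and $\mu_-$ is absolutely continuous with respect to the sum of Lebesgue measure and surface measure on $\partial X$. Convex functions are differentiable almost everywhere, and boundaries of convex sets are null. So $\mu_-$-almost every $y$ falls under one of the following two cases.

\smallskip\noindent\emph{Case 1: $u$ is differentiable at $y$.} Then $\partial u(y)$ is a singleton, and $P(x)=P(y)$.

\smallskip\noindent\emph{Case 2: $y$ is in the relative interior of some $H_i$, the restriction $u|_{H_i}$ is differentiable at $y$, and $y$ is not on the boundary in $H_i$ of $\{u=0\}\cap H_i$.} For $n=1$ this simply means $y=a$. All elements of $\partial u(y)$ agree outside coordinate $i$. Since $P(y)$ is maximal, we get $P(x)\le P(y)$, with equality outside coordinate $i$.

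Suppose that $x_i>a_i$. Monotonicity of subgradients gives
\[
0\le(P(x)-P(y))\cdot(x-y)=(P_i(x)-P_i(y))(x_i-a_i),
\]
so $P(x)=P(y)$.

Otherwise $x\in\partial X$, and we may assume that $x=a$ and $\mu_+(\{a\})>0$. Since $0\in\partial u(a)$, Corollary~\ref{cor:slack} shows that $\pi_a$ is concentrated on $X_0=\{u=0\}$. So we may assume $u(y)=0$. Then $u|_{H_i}$ vanishes near $y$, and $P_j(y)=0$ for $j\ne i$. It follows that $P(y)\cdot(y-a)=0=u(y)-u(a)$, and hence $P(y)\in\partial u(a)$. But $P(a)\le P(y)$, and $P(a)$ is maximal in $\partial u(a)$. So $P(a)=P(y)$. \qed

\end{document}
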